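\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\tn}[1]{{\left|\kern-0.25ex\left|\kern-0.25ex\left|#1
  \right|\kern-0.25ex\right|\kern-0.25ex\right|}}

\title{Federated Stochastic Approximation under Markov Noise:\\
A Short Proof of Linear Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
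In federated stochastic approximation, $N$ agents run noisy fixed-point
iterations along their own Markovian trajectories and average their parameters
every $K$ steps. Khodadadian, Sharma, Joshi and Maguluri proved that this scheme
has a linear speedup in $N$ for heterogeneous operators that contract in an
arbitrary norm. We give a short, self-contained proof of their theorem. We first
run the algorithm on the additive noise alone, and read every noise term of the
bound from this linear process. We then show that the rest of the error
contracts over blocks of constant length. The tools are the triangle inequality
and one covariance inequality. Neither a smoothed Lyapunov function nor an
estimate of the consensus error is needed. The proof also bounds the last
iterate, and its step size condition does not involve $K$.
\end{abstract}

\section{Introduction}

Stochastic approximation (SA) computes the fixed point of an operator from noisy
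evaluations. Its standard examples in reinforcement learning (RL), TD-learning
and $Q$-learning, have two features that complicate a finite-time analysis. The
samples come from a Markov chain, and the operator may contract only in a
nonsmooth norm, such as the maximum norm.

Federated learning adds a third feature. Several agents update their own copies
of the parameter, and these copies drift apart between communication rounds.
Khodadadian, Sharma, Joshi and Maguluri \cite[Theorem 3.1]{KSJM} showed that the
leading term of the mean-square error is nevertheless divided by the number of
agents, even when the agents have different fixed points. Their results on
federated TD-learning and $Q$-learning are applications of this theorem. Its
proof takes four propositions and eleven lemmas. It smooths the norm by a
generalized Moreau envelope, splits the drift of the averaged parameter into five
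terms, conditions on two earlier times, and couples the result to a recursion for
the consensus error through a weighted sum over the trajectory.

The purpose of this paper is to prove the same theorem, under the same
assumptions, without those steps. \emph{We measure the error of all agents in a
single norm in which averaging is nonexpansive. The stability argument then does
not depend on when the agents communicate, and $N$, $K$ and the heterogeneity
enter only through an explicit linear sum.} The contributions and the layout are
as follows.
\begin{itemize}
\item Section \ref{sec:setting} states the model and the theorem. Our version
holds for every synchronization period, with one step size threshold for all $K$
and $N$.
\item Section \ref{sec:sketch} explains the two steps of the argument.
\item Appendix \ref{app} contains the complete proof, which consists of two
propositions and a one-line lemma and imports no result from the SA literature.
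It gives explicit constants, bounds the local parameters at every deterministic
time, and saves a logarithmic factor in each term.
\end{itemize}

\section{Related Work}

\textbf{Single node SA.} The Lyapunov method of \cite{KSJM} combines the Moreau
envelope of Chen et al.\ \cite{CMSS} with the conditioning argument of Srikant
and Ying \cite{SY}; see \cite{CM} for a survey. Mitra \cite{Mitra} simplified
the analysis of TD-learning under Markov noise by an induction. Our proof
combines two other known devices. The first is to subtract a recursion driven by
the noise alone. It appears in Tsitsiklis \cite{Tsitsiklis} and, in general
norms, in Bravo and Cominetti \cite{BC}. The second is to freeze the iterate over
a block of steps. This is classical averaging \cite{KY}, and Wang, Li and
Giannakis \cite{WLG} used it with a smooth Lyapunov function to obtain
finite-time bounds.

The closest work in method is that of Chandak \cite{Chandak}, who used the first
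device to remove the Moreau envelope for a single agent with martingale
difference noise. There the subtracted process contains all of the noise, so it
depends on the iterates, and an induction is used to bound them. We subtract
only the part that does not depend on the iterates, and we pass it through the
synchronization steps as well.

\textbf{Federated SA and RL.} The homogeneous case of the theorem first appeared
in \cite{KSJM22}. Woo, Joshi and Chi \cite{WJC} obtained much better dependence
on the problem parameters for tabular $Q$-learning. Mangold et al.\ gave refined
error expansions for federated linear SA \cite{SCAFFLSA} and SARSA \cite{MBM}.
Tian, Paschalidis and Olshevsky \cite{TPO} showed that one final average
suffices for TD($\lambda$) in a common environment. Zhu, Mitra and Heath
\cite{ZMH} analyzed a drift-corrected algorithm under Euclidean strong
monotonicity. These works concern special operators or other algorithms. To our
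knowledge, the proof in \cite{KSJM} is the only earlier one of the theorem for
heterogeneous nonlinear contractions in an arbitrary norm.

\section{Heterogeneous Federated Stochastic Approximation}\label{sec:setting}

\subsection{Algorithm and assumptions}

We study the algorithm called FeGSAM in \cite{KSJM}. Agent $i\in\{1,\dots,N\}$
starts from a common deterministic point $\theta_0\in\R^d$, observes a Markov
chain $(y^i_t)_{t\ge0}$, and computes
\begin{equation}\label{eq:alg}
\theta^i_{t+1}=\theta^i_t+\alpha\bigl(G^i(\theta^i_t,y^i_t)-\theta^i_t+b^i(y^i_t)\bigr),
\end{equation}
where $\alpha\in(0,1)$. Whenever $K$ divides $t+1$, each $\theta^i_{t+1}$ is
then replaced by the average over the agents. Write
$\theta_t=\frac1N\sum_i\theta^i_t$. The output is $\theta_{\hat T}$, where
$\hat T\in\{0,\dots,T-1\}$ is independent of the noise and
$\mathbb P(\hat T=t)$ is proportional to $c^{-t}$, for a parameter $c\in(0,1)$.

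Let $\F_t$ be the history of all the chains up to time $t$, and put
$\E_t=\E[\,\cdot\mid\F_t]$, $b^i_t=b^i(y^i_t)$ and
$\bar b_t=\frac1N\sum_ib^i_t$. Fix a norm $\|\cdot\|_c$ on $\R^d$. The following
are Assumptions 3.1--3.4 of \cite{KSJM}.

\begin{assumption}[Mixing]\label{as:mix}
There are maps $\bar G^i$ and constants $m_1,\dots,m_4\ge0$, $\eta_i\ge0$ and
$\rho\in(0,1)$ such that, for all $i$, $\theta$ and $0\le s<t$,
\begin{align}
\|\E_sG^i(\theta,y^i_t)-\bar G^i(\theta)\|_c&\le m_1\rho^{t-s}\|\theta\|_c,\label{eq:mixG}\\
\|\E_sb^i_t\|_c&\le m_2\rho^{t-s}+m_3\eta_i,\label{eq:mixb}\\
\|\E_s\bar b_t\|_c&\le m_4\rho^{t-s}.\label{eq:mixavg}
\end{align}
\end{assumption}

The level of heterogeneity is $\varepsilon=\frac1N\sum_i\eta_i$. In \cite{KSJM},
$\eta_i$ is the distance from the fixed point of agent $i$ to the global one. We
use it only through \eqref{eq:mixb}.

\begin{assumption}[Contraction]\label{as:con}
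For some $\gamma_c\in(0,1)$ and all $i,\theta,\theta'$, we have
$\|\bar G^i(\theta)-\bar G^i(\theta')\|_c\le\gamma_c\|\theta-\theta'\|_c$.
\end{assumption}

\begin{assumption}[Lipschitz continuity and boundedness]\label{as:lip}
For all $i,\theta,\theta',y$,
\[
\|G^i(\theta,y)-G^i(\theta',y)\|_c\le A_1\|\theta-\theta'\|_c,\qquad
\|G^i(\theta,y)\|_c\le A_2\|\theta\|_c,\qquad \|b^i(y)\|_c\le B.
\]
\end{assumption}

\begin{assumption}[Independence]\label{as:ind}
For $i\ne j$ and $s\le t$, the variables $y^i_t$ and $y^j_t$ are conditionally
independent given $\F_s$.
\end{assumption}

These assumptions give $G^i(0,y)=\bar G^i(0)=0$ and $\E\bar b_t\to0$. The global
fixed point is therefore $\theta^*=0$, as in \cite[Appendix B]{KSJM}. In
applications, $\theta^i_t$ is the iterate minus the target.

\begin{remark}
In \cite{KSJM} the mixing bounds are displayed from time $0$ and applied
conditionally on the past, as we have written them (see the proofs of Lemmas
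B.2, B.3, B.8 and B.9 there). For Markov chains this means that they hold from
every initial state. Unconditional bounds would not suffice: if $N=d=1$,
$G^1=0$, $b^1(y)=y$, and $y_t\equiv y_0$ is a random sign, then $\E b^1_t=0$ but
$\theta_t\to y_0$.
\end{remark}

\subsection{Main result}

As in \cite[Theorem B.1]{KSJM}, let $\tau=\lceil2\log_\rho\alpha\rceil$. Thus
$\tau\ge1$ and $\rho^\tau\le\alpha^2$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:mix}--\ref{as:ind} hold. Fix
$\varphi_2\in(0,1-\gamma_c]$ and let $c=1-\alpha\varphi_2/2$. There are constants
$\alpha_0>0$ and $\C_1,\dots,\C_5$, independent of $\alpha$, $K$, $N$ and $T$,
such that for all $\alpha\le\alpha_0$, all $K,N\ge1$ and all $T\ge\tau$,
\begin{equation}\label{eq:main}
\E\|\theta_{\hat T}-\theta^*\|_c^2\le
\frac{\C_1}{\alpha}c^{T-2\tau+1}+\C_2\frac{\alpha\tau^2}{N}
+\C_3(K-1)\alpha^2\tau+\C_4(K-1)^2\varepsilon\alpha^2\tau+\C_5\alpha^3\tau^2.
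\end{equation}
\end{theorem}

This contains \cite[Theorem 3.1]{KSJM}, which takes
$T\ge\max\{K+\tau,2\tau\}$ and $\varphi_2=1-\gamma_c\sqrt{\varphi_1}>0$ for a
certain $\varphi_1\ge1$. The second term exhibits the linear speedup. The third
and fourth are the cost of local updates, and vanish when $K=1$.

\begin{corollary}\label{cor}
Let $T\ge N$ and $\alpha=8\log(NT)/(\varphi_2T)$. Suppose that $K-1\le T/N$ if
$\varepsilon=0$, and that $K-1\le\sqrt{T/N}$ if $\varepsilon>0$. For $T$ above a
threshold independent of $K$ and $N$,
$\E\|\theta_{\hat T}-\theta^*\|_c^2=\tilde{\mathcal O}(1/(NT))$, where
$\tilde{\mathcal O}$ hides logarithmic factors.
\end{corollary}

The corollary covers both choices made in \cite{KSJM}, namely $K=T/N$ and
$K=\sqrt T/N$. For the first, $\alpha K$ grows like $\log T$ when $N$ is fixed.
It is therefore useful that $\alpha_0$ does not depend on $K$, whereas
\cite[Proposition B.4]{KSJM} needs $\alpha(K-1)$ to be small.

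\section{Proof Sketch}\label{sec:sketch}

\subsection{The linear case}

Suppose first that every $G^i$ is zero, and call the iterates $Z^i_t$. Then
$Z^i_t$ is a geometrically weighted sum of past noise. Noise received before the
last synchronization has been averaged over the agents, and contributes about
$\alpha\tau/N$ to the second moment. At most $K-1$ terms have arrived since then.
Their fluctuation contributes $(K-1)\alpha^2$, and their bias contributes
$(K-1)^2\varepsilon\alpha^2$. This already accounts for the dependence on $N$,
$K$ and $\varepsilon$ in \eqref{eq:main}.

\subsection{Reduction to the linear case}

In general, we subtract $Z^i_t$ from $\theta^i_t$. Let $z$ bound the size of $Z$,
and let $x$ be the size of the remainder at the start of a block of $h$ steps.
Over the block, the mean operators reduce $x$ by $(1-\gamma_c)\alpha hx$. The
errors are of order
\[
\underbrace{\alpha\sqrt h\,x}_{\text{Markov noise in }G}
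\;+\;\underbrace{\alpha^2h^2x}_{\text{motion within the block}}
\;+\;\underbrace{\alpha hz}_{\text{effect of }Z}.
\]
The reduction absorbs the first error if $h$ is a large constant, and the second
if $\alpha h$ is small. Hence $x$ decays geometrically to $\mathcal O(z)$. The
noise in $G$ is proportional to the error itself, so it does not have to be
reduced by a factor depending on $N$. Synchronizations inside a block are
harmless because they are linear and nonexpansive.

\section{Conclusion}

Up to a constant factor and a geometric transient, the error of FeGSAM is
bounded by the largest error of the same algorithm run on the additive noise
alone. Linear speedup then follows from a variance computation. The reduction,
Proposition \ref{prop:block}, uses only that the communication steps are
deterministic, linear and nonexpansive. For other such schemes, including doubly
stochastic gossip, only the linear computation has to be redone.

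\appendix

\section{Analysis of Federated Stochastic Approximation}\label{app}

We prove a stronger statement with explicit constants. Choose an inner-product
norm $\|\cdot\|_e$ on $\R^d$ and a number $\kappa$ with
$\|\cdot\|_e\le\|\cdot\|_c\le\kappa\|\cdot\|_e$. Set
\[
\mu=1-\gamma_c,\qquad \nu=\frac1{1-\rho},\qquad L=1+A_1,\qquad
R=\|\theta_0\|_c+B,\qquad \lambda=1-\frac{\alpha\mu}2.
\]
Enlarge $m_1$ and $m_2$, if necessary, so that $m_1\ge L$ and $m_2\ge B$. Then
\eqref{eq:mixG} and \eqref{eq:mixb} hold for $s=t$ as well. The block length $h$
and the noise level $z\ge0$ are defined by
\[
h=\left\lceil\frac{32\kappa^2m_1^2\nu}{\mu^2}\right\rceil,\qquad
\frac{z^2}{4\kappa^2}=2\nu\alpha\tau\Bigl(\frac{B^2}N+m_4^2\alpha^4\Bigr)
+B\alpha^2\bigl(\nu m_2(K-1)+m_3\varepsilon(K-1)^2\bigr).
\]
Our only condition on the step size is
\begin{equation}\label{eq:step}
8L^2\alpha(h+\tau)\le\mu.
\end{equation}
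It involves neither $K$ nor $N$, and it holds for all small $\alpha$ because
$\alpha\tau\to0$.

\begin{theorem}\label{thm:explicit}
Let Assumptions \ref{as:mix}--\ref{as:ind} and \eqref{eq:step} hold. For every
$t\ge0$,
\begin{equation}\label{eq:last}
\E\|\theta_t\|_c^2\le\frac1N\sum_{i=1}^N\E\|\theta^i_t\|_c^2
\le8R^2\lambda^{2t}+\frac{100L^2}{\mu^2}z^2.
\end{equation}
Moreover, for $T\ge\tau$, inequality \eqref{eq:main} holds even with its right
side divided by $\tau$, where $\Gamma=400\kappa^2L^2/\mu^2$ and
\[
\C_1=\frac{16R^2}{\varphi_2},\qquad \C_2=2\nu B^2\Gamma,\qquad
\C_3=\nu Bm_2\Gamma,\qquad \C_4=Bm_3\Gamma,\qquad \C_5=2\nu m_4^2\Gamma.
\]
\end{theorem}

\begin{remark}
These constants differ from those of \cite[Theorem B.1]{KSJM}. We have not
optimized them in $\mu$ and $\kappa$, and for small $K$ condition
\eqref{eq:step} can be more restrictive than the explicit conditions there.
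However, the spare factor $1/\tau$ tends to zero with $\alpha$. After decreasing
$\alpha_0$, we may therefore replace each nonzero $\C_j$ in \eqref{eq:main} by
any prescribed positive number. In particular, \eqref{eq:main} holds for small
enough step size with the constants of \cite{KSJM}, each of which vanishes only
if ours does.
\end{remark}

\subsection{Preliminaries}

An \emph{array} is a random element $X=(X^1,\dots,X^N)$ of $(\R^d)^N$. Every
array below is bounded. We use the norms
\[
\tn{X}=\Bigl(\frac1N\sum_i\E\|X^i\|_c^2\Bigr)^{1/2},\qquad
\tn{X}_e=\Bigl(\frac1N\sum_i\E\|X^i\|_e^2\Bigr)^{1/2},
\]
which satisfy $\tn{X}_e\le\tn{X}\le\kappa\tn{X}_e$. A single random vector is
identified with the array of its $N$ copies.

Let $J$ replace every entry of an array by the average of the entries. Then
$J^2=J$, and $\tn{JX}\le\tn{X}$ by convexity. Put $P_t=J$ if $K$ divides $t$ and
$P_t=I$ otherwise. The product $P_{s,t}=P_t\cdots P_{s+1}$, with $P_{t,t}=I$,
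equals $J$ if $(s,t]$ contains a multiple of $K$, and equals $I$ otherwise.

Write $\Theta_t=(\theta^i_t)_i$, $b_t=(b^i_t)_i$,
$G_t(X)=(G^i(X^i,y^i_t))_i$ and $\bar G(X)=(\bar G^i(X^i))_i$. The maps $G_t$
and $\bar G$ fix $0$, and are Lipschitz in $\tn{\cdot}$ with constants $A_1$ and
$\gamma_c$. The algorithm reads
\begin{equation}\label{eq:Theta}
\Theta_{t+1}=P_{t+1}\bigl[(1-\alpha)\Theta_t+\alpha G_t(\Theta_t)+\alpha b_t\bigr].
\end{equation}
For $t\ge\tau$, define the linear process $Z_t$ and the remainder $X_t$ by
\begin{equation}\label{eq:Z}
Z_\tau=0,\qquad Z_{t+1}=P_{t+1}\bigl[(1-\alpha)Z_t+\alpha b_t\bigr],\qquad
X_t=\Theta_t-Z_t.
\end{equation}

Inequality \eqref{eq:mixG} remains valid for a bounded $\F_s$-measurable
$\theta$. This is clear when $\theta$ takes finitely many values, and the general
case follows by uniform approximation and Lipschitz continuity. All dependence
across time is handled by the next lemma.

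\begin{lemma}\label{lem:cov}
For finitely many arrays $V_r$, with $V_r$ measurable with respect to $\F_r$,
\[
\tn{\textstyle\sum_rV_r}_e^2\le2\sum_{q\le r}\tn{V_q}_e\,\tn{\E_qV_r}_e.
\]
\end{lemma}

\begin{proof}
Expand the square, use $\E\langle V^i_q,V^i_r\rangle=\E\langle
V^i_q,\E_qV^i_r\rangle$ for $q\le r$, and apply Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem \ref{thm:explicit}}

The theorem follows from two propositions, which are proved under its hypotheses
in Sections \ref{sec:noise} and \ref{sec:block}.

\begin{proposition}[Linear process]\label{prop:noise}
For all $t\ge\tau$, we have $\tn{Z_t}\le z$.
\end{proposition}

\begin{proposition}[Block contraction]\label{prop:block}
For all $s\ge\tau$,
\begin{align}
\tn{\Theta_t}&\le\tfrac54\bigl(\tn{X_s}+z\bigr)\qquad\text{for }s\le t\le s+h,\label{eq:inside}\\
\tn{X_{s+h}}&\le\bigl(1-\tfrac12\alpha h\mu\bigr)\tn{X_s}+2\alpha hLz.\label{eq:block}
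\end{align}
\end{proposition}

\begin{proof}[Proof of Theorems \ref{thm:explicit} and \ref{thm:main}]
By \eqref{eq:Theta}, $\tn{\Theta_{t+1}}+B\le(1+\alpha L)(\tn{\Theta_t}+B)$. Since
$\alpha\tau L\le1/8$, this gives $\tn{\Theta_t}\le e^{1/8}R$ for $t\le\tau$. Now
iterate \eqref{eq:block} from $X_\tau=\Theta_\tau$. Bernoulli's inequality gives
$0\le1-\alpha h\mu/2\le\lambda^h$, so
\[
\tn{X_{\tau+nh}}\le e^{1/8}R\lambda^{nh}+4Lz/\mu\qquad(n\ge0).
\]
It also gives $\lambda^{\tau+h}\ge15/16$, by \eqref{eq:step}. For
$\tau+nh\le t<\tau+(n+1)h$ we thus have $\lambda^{nh}\le\frac{16}{15}\lambda^t$,
and \eqref{eq:inside} yields
\[
\tn{\Theta_t}\le\tfrac43e^{1/8}R\lambda^t+\tfrac54(4L/\mu+1)z
\le2R\lambda^t+7Lz/\mu.
\]
The last bound also holds for $t\le\tau$, where $e^{1/8}\le2\lambda^t$. Squaring
it, and using $\tn{J\Theta_t}\le\tn{\Theta_t}$, proves \eqref{eq:last}.

It remains to average over $\hat T$. Since $\lambda\le c$, keeping only the last
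$\tau$ terms of the denominator gives
\[
\E\lambda^{2\hat T}\le\frac{\sum_{t<T}c^{t}}{\sum_{t<T}c^{-t}}
\le\frac{c^{T-\tau}}{(1-c)\tau}\le\frac{2c^{T-2\tau+1}}{\varphi_2\alpha\tau}.
\]
Insert this and the definition of $z$ into \eqref{eq:last}, and use
$\alpha^5\le\alpha^3$. The result is \eqref{eq:main}, with the stated constants
and with its right side divided by $\tau\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $N\le T$, we have $\alpha\to0$ and $\tau=\mathcal O(\log T)$ as
$T\to\infty$, uniformly in $N$. For large $T$, therefore, $\alpha\le\alpha_0$ and
$T\ge4\tau$, so $c^{T-2\tau+1}\le e^{-\alpha\varphi_2T/4}=(NT)^{-2}$. The first
term of \eqref{eq:main} is then $\mathcal O(1/(NT))$. Under the stated conditions
on $K$, each of $\alpha/N$, $(K-1)\alpha^2$, $(K-1)^2\varepsilon\alpha^2$ and
$\alpha^3$ is $\tilde{\mathcal O}(1/(NT))$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:noise}}\label{sec:noise}

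Let $w_r=\alpha(1-\alpha)^{t-1-r}$, so that $w_r\le\alpha$ and
$\sum_{r<t}w_r\le1$. Let $k=\max\{\tau,K\lfloor t/K\rfloor\}$, so that
$t-k\le K-1$. Unrolling \eqref{eq:Z} gives
$Z_t=\sum_{r=\tau}^{t-1}w_rP_{r,t}b_r$, that is,
\[
Z^i_t=S+S^i,\qquad S=\sum_{r=\tau}^{k-1}w_r\bar b_r,\qquad
S^i=\sum_{r=k}^{t-1}w_rb^i_r.
\]
We bound the two sums by second-moment computations like those inside Lemmas B.8
and B.9 of \cite{KSJM}.

\textbf{I. Bound on $S$.} Given $\F_0$, the vectors $b^1_r,\dots,b^N_r$ are
pairwise independent. Hence, for $r\ge\tau$, \eqref{eq:mixavg} gives
\[
\E_0\|\bar b_r\|_e^2=\frac1{N^2}\sum_i\E_0\|b^i_r-\E_0b^i_r\|_e^2+\|\E_0\bar b_r\|_e^2
\le\frac{B^2}N+m_4^2\alpha^4=:v^2.
\]
By Jensen's inequality, $\tn{\E_q\bar b_r}_e\le v$ for $\tau\le q\le r$. When
$r-q\ge\tau$, \eqref{eq:mixavg} gives the better bound
$m_4\rho^{r-q}\le v\rho^{r-q-\tau}$. Thus
$\sum_{r\ge q}\tn{\E_q\bar b_r}_e\le(\tau+\nu)v\le2\nu\tau v$, and Lemma
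\ref{lem:cov} yields
\[
\tn{S}_e^2\le2\sum_{q}w_qv\cdot\alpha\cdot2\nu\tau v\le4\nu\alpha\tau v^2.
\]

\textbf{II. Bound on $S^i$.} By Lemma \ref{lem:cov} and \eqref{eq:mixb},
\[
\tn{S^i}_e^2\le2B\alpha^2\sum_{k\le q\le r<t}(m_2\rho^{r-q}+m_3\eta_i)
\le2B\alpha^2\bigl(\nu m_2(K-1)+m_3\eta_i(K-1)^2\bigr).
\]
Together these give
$\tn{Z_t}^2\le2\kappa^2\bigl(\tn{S}_e^2+\frac1N\sum_i\tn{S^i}_e^2\bigr)\le z^2$.
\qed

\subsection{Proof of Proposition \ref{prop:block}}\label{sec:block}

Put $x=\tn{X_s}$. For $t\ge s$, let $U_t=P_{s,t}X_s$ be the result of applying
only the synchronizations to $X_s$. This array is $\F_s$-measurable, and
$\tn{U_t}\le x$. Subtracting \eqref{eq:Z} from \eqref{eq:Theta} gives
$X_{r+1}=P_{r+1}(X_r+\alpha F_r)$, where $F_r=G_r(X_r+Z_r)-X_r$. Therefore
\begin{equation}\label{eq:unroll}
X_t=U_t+\alpha\sum_{r=s}^{t-1}P_{r,t}F_r.
\end{equation}

\textbf{I. Motion within the block.} Let $D=\max_{s\le t\le s+h}\tn{X_t-U_t}$.
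By Proposition \ref{prop:noise}, $\tn{F_r}\le L(x+D+z)$ on the block, so
\eqref{eq:unroll} gives $D\le\alpha hL(x+D+z)$. Since
$\alpha hL\le\mu/(8L)\le1/2$,
\begin{equation}\label{eq:D}
D\le\frac{\mu}{4L}(x+z).
\end{equation}
As $\tn{\Theta_t}\le x+D+z$, this proves \eqref{eq:inside}.

\textbf{II. Markov noise.} From now on $t=s+h$. Let
$V_r=P_{r,t}\bigl(G_r(U_r)-\bar G(U_r)\bigr)$, which is $\F_r$-measurable. For
$s\le q\le r<t$, the array $U_r$ is $\F_q$-measurable, so \eqref{eq:mixG} gives
$\tn{\E_qV_r}\le m_1\rho^{r-q}x$. By Lemma \ref{lem:cov} and the choice of $h$,
\begin{equation}\label{eq:V}
\tn{\textstyle\sum_{r=s}^{t-1}V_r}\le\kappa m_1x\sqrt{2\nu h}\le\tfrac14h\mu x.
\end{equation}

\textbf{III. Contraction.} Write $F_r=G_r(U_r)-U_r+E_r$. Lipschitz continuity
gives $\tn{E_r}\le L(D+z)$. Since $P_{r,t}U_r=U_t$, equation \eqref{eq:unroll}
becomes
\[
X_t=(1-\alpha h)U_t+\alpha\sum_{r=s}^{t-1}P_{r,t}\bigl(\bar G(U_r)+E_r\bigr)
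+\alpha\sum_{r=s}^{t-1}V_r.
\]
Here $\alpha h\le1$ and $\tn{\bar G(U_r)}\le\gamma_cx$. The triangle inequality,
\eqref{eq:D} and \eqref{eq:V} now give
\[
\tn{X_t}\le(1-\alpha h\mu)x+\alpha h\Bigl(\frac\mu4(x+z)+Lz\Bigr)+\frac{\alpha h\mu}4x
\le\Bigl(1-\frac{\alpha h\mu}2\Bigr)x+2\alpha hLz,
\]
which is \eqref{eq:block}. \qed

\end{document}
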